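\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A one-variable proof of the generic uniqueness of controllability scores for linear time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear network that passes through finitely many modes, each with a system matrix that is continuous on a closed time interval and real analytic in its interior.
Umezu and Sato proved that its volumetric and average energy controllability scores are unique for almost all durations of the modes, and on a dense open set of durations.
Their proof treats all the durations as variables of a single analytic function.
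In this paper, we prove the same theorem by following the Gramians forward in time.
If the Gramians of the nodes are linearly independent when a mode begins, then they are so at all but countably many instants of that mode.
Induction on the modes then gives the result, and no analytic function of several variables is needed.
\end{abstract}

\section{Introduction}

\subsection{Background}

Controllability scores rank the nodes of a dynamical network by distributing a unit input budget among them so as to optimize a function of the controllability Gramian.
They were introduced by Sato and Terasaki~\cite{ST} for linear time-invariant (LTI) systems.
The ranking is well defined only if the optimal distribution is unique, and this can fail at particular horizons~\cite[Section IV]{ST}.

For LTI systems, Sato and Kawamura~\cite{SK} proved uniqueness for almost all horizons.
Later work covers target variables~\cite{Sa} and weighted objectives~\cite{Sb}, and describes a countable exceptional set through the spectrum of the system matrix~\cite[Appendix F]{USb}.

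Umezu and Sato~\cite{US} extended the scores to linear time-varying (LTV) systems made of $m$ consecutive analytic modes.
Their main theorem~\cite[Theorem 3]{US} gives uniqueness for almost all $m$-tuples of durations, and on a dense open set of them.
To our knowledge, theirs is the only earlier proof in this setting.

\subsection{Challenge}

The LTI arguments concern one mode and one horizon, with the Gramians starting from zero.
After a switch, the Gramians no longer start from zero, and they depend on all the earlier durations.
The proof in \cite{US} therefore establishes joint analyticity in the $m$ durations and then applies a theorem on zero sets in several variables~\cite{Mit}.

\subsection{Contribution}

\begin{itemize}
\item We show that a single fact about the past suffices at a switch: the Gramians of the nodes are linearly independent.
Within the next mode, this property can fail at only countably many instants (Lemma~\ref{lem:persist}).

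\item From this we obtain \cite[Theorem 3]{US}, with the same hypotheses and the same conclusion (Theorem~\ref{thm:unique}).
The proof quotes no earlier result on controllability scores.
Beyond calculus and linear algebra, it uses the basic theory of linear differential equations, the isolation of the zeros of a nonzero analytic function on an interval, and Fubini's theorem.

\item We also recover, in a few lines, the continuity of each score on the set where it is unique (Theorem~\ref{thm:cont}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:pre} describes the systems and their Gramians.
Section~\ref{sec:scores} defines the scores, relates our argument to earlier ones, and proves the two theorems.
Section~\ref{sec:end} concludes.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}

We write $e_1,\ldots,e_n$ for the standard basis of $\RR^n$, $O$ for the zero matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.
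For symmetric $X$, the eigenvalues in increasing order are $\lambda_1(X),\ldots,\lambda_n(X)$, and $X\succ O$ means that they are all positive.
The simplex $\{p\in\RR^n\mid p_i\geq0,\ \sum_i p_i=1\}$ is denoted by $\Delta$.
Finite sets count as countable, and a null set is a set of Lebesgue measure zero.
Derivatives at the endpoints of an interval are one-sided.

\subsection{Dynamical systems}

The model is that of \cite{US}.
For $k=1,\ldots,m$, let $s_k>0$, and let $A_k\colon[0,s_k]\to\RR^{n\times n}$ be continuous on $[0,s_k]$ and real analytic on $(0,s_k)$.
Put
\[
D_k=[0,s_1]\times\cdots\times[0,s_k],\qquad D=D_m .
\]
A tuple $\delta=(\Delta t_1,\ldots,\Delta t_k)\in D_k$ determines the times $t_0=0$ and $t_\ell=\Delta t_1+\cdots+\Delta t_\ell$, and the system
\[
\dot x(t)=A_\ell(t-t_{\ell-1})x(t)\quad(t_{\ell-1}<t<t_\ell,\ 1\leq\ell\leq k),
\]
whose state is continuous on $[0,t_k]$.
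Let $\Phi(t,\tau;\delta)$ be its state transition matrix.
A full tuple, with $k=m$, is written $\Delta t$.

We use the following textbook result~\cite[Chapters 1 and 3]{CL}.

\begin{proposition}\label{prop:ode}
Let the matrix $M(t)$ and the vector $b(t)$ be continuous on $[0,s]$.
Then $\dot y=M(t)y+b(t)$, $y(0)=y_0$, has a unique solution on $[0,s]$, and $y(t)$ is jointly continuous in $(t,y_0)$.
If $M$ and $b$ are real analytic on $(0,s)$, then so is $y$.
\end{proposition}

\subsection{Controllability Gramians}

For $\delta\in D_k$, the Gramian of node $i$ is the positive semidefinite matrix
\[
W_i(\delta)=\int_0^{t_k}\Phi(t_k,\tau;\delta)e_ie_i^\top\Phi(t_k,\tau;\delta)^\top\rd\tau .
\]
We let $D_0$ consist of the empty tuple, at which $W_i=O$.
Within a mode, the Gramians obey the classical differential Lyapunov equation.

\begin{lemma}\label{lem:lyap}
Let $1\leq k\leq m$ and $\delta\in D_{k-1}$.
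On $[0,s_k]$, the matrix $X_i(t)=W_i(\delta,t)$ satisfies
\begin{equation}\label{eq:lyap}
\dot X_i=A_kX_i+X_iA_k^\top+e_ie_i^\top,\quad X_i(0)=W_i(\delta).
\end{equation}
Hence $X_i$ is real analytic on $(0,s_k)$, and $W_i$ is continuous on $D_k$.
\end{lemma}

\begin{IEEEproof}
Put $\Psi(\tau)=\Phi(\tau,0;(\delta,s_k))$ and $u=t_{k-1}+t$.
Stopping the last mode at time $u$ does not affect the dynamics before $u$, so
\[
X_i(t)=\Psi(u)\left(\int_0^u\Psi(\tau)^{-1}e_ie_i^\top\Psi(\tau)^{-\top}\rd\tau\right)\Psi(u)^\top .
\]
Since $\dot\Psi(u)=A_k(t)\Psi(u)$, the product rule gives \eqref{eq:lyap}.
By Proposition~\ref{prop:ode}, $X_i$ is analytic on $(0,s_k)$, and $W_i(\delta,t)$ is a continuous function of $(t,W_i(\delta))$.
Continuity on $D_k$ follows by induction on $k$.
\end{IEEEproof}

\section{Controllability scores for LTV systems}
\label{sec:scores}

\subsection{Formulation and definition}

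Giving node $i$ an input of gain $\sqrt{p_i}$ produces the Gramian
\[
W(p;\Delta t)=\sum_{i=1}^n p_iW_i(\Delta t).
\]
The volumetric score and the average energy score are, respectively, the optimal solutions of the following problems.

\begin{problem}\label{prob:v}
Minimize $-\log\det W(p;\Delta t)$ subject to $p\in\Delta$ and $W(p;\Delta t)\succ O$.
\end{problem}

\begin{problem}\label{prob:a}
Minimize $\tr\bigl(W(p;\Delta t)^{-1}\bigr)$ subject to $p\in\Delta$ and $W(p;\Delta t)\succ O$.
\end{problem}

Let $\widetilde D_{\mathrm V}$ and $\widetilde D_{\mathrm A}$ be the sets of $\Delta t\in D$ for which Problem~\ref{prob:v} and Problem~\ref{prob:a}, respectively, have exactly one optimal solution.

Both objectives have the form
\begin{equation}\label{eq:f}
f(p,\Delta t)=\sum_{j=1}^n\psi\bigl(\lambda_j(W(p;\Delta t))\bigr),
\end{equation}
with $\psi(\lambda)=-\log\lambda$ or $\psi(\lambda)=1/\lambda$.
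Set $\psi(0)=+\infty$.
Eigenvalues depend continuously on the matrix, so $f\colon\Delta\times D\to\RR\cup\{+\infty\}$ is continuous by Lemma~\ref{lem:lyap}.
It is finite exactly when $p$ is feasible for $\Delta t$.

\subsection{Difference from earlier proofs}

Several of our ingredients are known.
Deducing uniqueness from linear independence, as in Lemma~\ref{lem:convex}, is the method of \cite{ST}; see also \cite[Lemma 2]{Sa}.
The idea of using an analytic determinant that is nonzero for short horizons is due to \cite{SK}.
For one constant mode, our first step is essentially \cite[Theorem 2]{Sb}, which uses a Gram determinant and the limit $W_i(t)/t\to e_ie_i^\top$.
Slicing with Fubini's theorem is a classical way to show that a zero set is null.

What we add is the passage from one mode to the next.
The earlier modes enter \eqref{eq:lyap} only through the initial value, so we never need analyticity in the earlier durations.
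This removes the following parts of the proof in \cite{US}:
\begin{itemize}
\item the factorization of the transition matrix over the modes;
\item the auxiliary matrix $R(\Delta t)$ and the proof of its joint analyticity by separation of variables \cite[Lemma 3 and Appendix]{US};
\item the zero-set theorem in several variables \cite[Lemma 1]{US};
\item the expansion of $R$ along an edge of $D$ and its transfer to the interior.
\end{itemize}
Equation \eqref{eq:lyap}, Lemma~\ref{lem:persist} and one application of Fubini's theorem per switch take their place.

\subsection{Uniqueness of controllability scores}

Linear independence below always refers to the vector space $\RR^{n\times n}$.

\begin{lemma}\label{lem:convex}
If $W_1(\Delta t),\ldots,W_n(\Delta t)$ are linearly independent, then $\Delta t\in\widetilde D_{\mathrm V}\cap\widetilde D_{\mathrm A}$.
\end{lemma}

\begin{IEEEproof}
Independence rules out $t_m=0$.
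The uniform vector $p$ is then feasible, since its Gramian is $\frac1n\int_0^{t_m}\Phi\Phi^\top\rd\tau\succ O$.
Thus the continuous function $f(\cdot,\Delta t)$ attains a finite minimum on the compact set $\Delta$.

Suppose that $p\neq q$ both attain it.
By independence, $H=W(q;\Delta t)-W(p;\Delta t)\neq O$.
Along the segment $Y=W(p;\Delta t)+\theta H\succ O$, $0\leq\theta\leq1$, we have
\begin{align*}
\frac{\rd^2}{\rd\theta^2}(-\log\det Y)&=\|Y^{-1/2}HY^{-1/2}\|_{\mathrm F}^2>0,\\
\frac{\rd^2}{\rd\theta^2}\tr(Y^{-1})&=2\|Y^{-1/2}HY^{-1}\|_{\mathrm F}^2>0 .
\end{align*}
So $(p+q)/2$ has a smaller objective value, a contradiction.
\end{IEEEproof}

The next lemma carries independence through a mode.

\begin{lemma}\label{lem:persist}
Let $1\leq k\leq m$ and $\delta\in D_{k-1}$.
Suppose that $W_1(\delta),\ldots,W_n(\delta)$ are all zero or are linearly independent.
Then $W_1(\delta,t),\ldots,W_n(\delta,t)$ are linearly independent for all but countably many $t\in[0,s_k]$.
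\end{lemma}

\begin{IEEEproof}
Write $X_i(t)=W_i(\delta,t)$ and let $t\downarrow0$.
In the first case, $X_i(t)/t\to e_ie_i^\top$ by \eqref{eq:lyap}.
In the second, $X_i(t)\to W_i(\delta)$.
In both cases the $n$ limits are independent, so the $X_i(t)$ are independent for small $t>0$.
The Gram determinant $\det[\tr(X_i(t)X_j(t))]_{i,j}$, which vanishes exactly when the $X_i(t)$ are dependent, is therefore not identically zero on $(0,s_k)$.
It is analytic there by Lemma~\ref{lem:lyap}, so its zeros in $(0,s_k)$ are isolated, and hence countable.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 3]{US}}]\label{thm:unique}
Let each $A_k$ be continuous on $[0,s_k]$ and real analytic on $(0,s_k)$.
Then $\widetilde D_{\mathrm V}$ and $\widetilde D_{\mathrm A}$ contain a common dense open subset of $D$, and the sets $D\setminus\widetilde D_{\mathrm V}$ and $D\setminus\widetilde D_{\mathrm A}$ are null.
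\end{theorem}

\begin{IEEEproof}
For $k=1,\ldots,m$, let $Z_k$ be the set of $\delta\in D_k$ at which $W_1(\delta),\ldots,W_n(\delta)$ are linearly dependent.
It is closed, because the $W_i$ are continuous.

By Lemma~\ref{lem:persist}, $Z_1$ is countable, hence null.
Let $k\geq2$ and suppose that $Z_{k-1}$ is null.
For every $\delta\in D_{k-1}\setminus Z_{k-1}$, the section $\{t\mid(\delta,t)\in Z_k\}$ is countable by the same lemma.
So $Z_k$ is null by Fubini's theorem.

Thus $Z_m$ is a closed null set, and its complement in the box $D$ is open and dense in $D$.
By Lemma~\ref{lem:convex}, this complement lies in $\widetilde D_{\mathrm V}\cap\widetilde D_{\mathrm A}$.
\end{IEEEproof}

\begin{remark}
In showing that $Z_m$ is null, we used only that countable subsets of $[0,s_k]$ are null.
Hence, if the durations are drawn independently from any distributions on $[0,s_k]$ without atoms, singular ones included, both scores are unique with probability one.
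\end{remark}

\begin{remark}
Exceptional durations do occur.
In the example of \cite[Section IV]{ST}, take $m=1$, $A_1=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $\Delta t_1=\pi$.
Then $W_1=W_2=\frac{\pi}{2}\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$, and every $p\in\Delta$ is optimal for both problems.
\end{remark}

\subsection{Continuity of controllability scores}

The continuity of \eqref{eq:f} also gives the companion result of \cite{US}, by the usual argument for Berge's maximum theorem~\cite{Berge}.

\begin{theorem}[{\cite[Theorem 4]{US}}]\label{thm:cont}
Under the hypotheses of Theorem~\ref{thm:unique}, the volumetric score is continuous on $\widetilde D_{\mathrm V}$, and the average energy score is continuous on $\widetilde D_{\mathrm A}$.
\end{theorem}

\begin{IEEEproof}
Fix one of the problems.
Let $\Delta t^{(j)}\to\Delta t$ within its uniqueness set, and let $p^{(j)}$ and $p^*$ be the corresponding scores.
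Then $f(p^{(j)},\Delta t^{(j)})\leq f(p^*,\Delta t^{(j)})$.
By continuity, every cluster point $\bar p$ of $(p^{(j)})$ satisfies $f(\bar p,\Delta t)\leq f(p^*,\Delta t)<\infty$, so $\bar p=p^*$.
Since $\Delta$ is compact, $p^{(j)}\to p^*$.
\end{IEEEproof}

\section{Concluding remarks}
\label{sec:end}

\subsection{Summary}

For systems made of finitely many analytic modes, the Gramians of the nodes become linearly independent immediately after time zero.
They are still independent at the end of each mode, provided that each duration in turn avoids a countable set determined by the earlier ones.
Together with strict convexity, this proves the uniqueness theorem of Umezu and Sato.

\subsection{The exceptional durations: open question}

The set $Z_m$ contains every tuple at which uniqueness fails, but our proof does not locate these tuples.
For $m\geq2$ constant modes, it would be useful to have a description in terms of $A_1,\ldots,A_m$, in the spirit of the LTI result in \cite[Appendix F]{USb}.

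\end{document}
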